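\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[T1]{fontenc}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\mc}{\mathscr{C}}
\newcommand{\mr}{\mathscr{R}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title[Convex continuous selections of polynomial functions]{On the complexity of convex continuous selections of polynomial functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Finitely many polynomials have only finitely many continuous selections. We study how many there are and how many pieces each one can have. For $r$ polynomials of bounded degree in $n$ variables, a continuous selection has $O(r^{n+1})$ pieces, and this exponent is optimal. We prove that, for generic coefficients, convexity saves a power of $r$: every convex selection, and more generally every Clarke regular one, has $O(r^{n+1-1/(n+1)+\varepsilon})$ pieces. On the other hand, a convex selection of quadratics can have order $r^{n+1/3}$ pieces, which is polynomially more than their maximum can have. The same two bounds hold for the logarithm of the largest possible number of convex selections, while the exponent for arbitrary selections is $n+1$. The proof rests on an incidence theorem for the graph of the subdifferential.
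\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the size and the number of the \emph{continuous selections} of $r$ real polynomials $f_1,\ldots,f_r$ in $n$ variables. These are the continuous functions $f$ on $\RR^n$ with $f(x)\in\{f_1(x),\ldots,f_r(x)\}$ for all $x$. A \emph{piece} of $f$ is a maximal connected open set on which $f$ equals one of the $f_i$. Since a polynomial may be used again and again, there can be many more pieces than polynomials. We regard $n$ and the degree bound $d$ as fixed and let $r$ grow.

Continuous selections are a standard model of nonsmoothness in optimization \cite{JP,Scholtes}. Guo, Jiao and Kim \cite{GJK} proved that finitely many polynomials have finitely many continuous selections, all of them semi-algebraic, and that for generic coefficients these have finitely many critical points. Their work leads to two quantitative questions. How many selections are there, and how complicated can one of them be?

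The second question is understood at two extremes. The maximum of the $f_i$ has $O(r^{n+\varepsilon})$ pieces for every $\varepsilon>0$, by Sharir's theorem on envelopes \cite{Sharir}. An arbitrary selection has $O(r^{n+1})$ pieces, because its graph consists of faces of the arrangement of the $r$ graphs. Even for affine $f_i$ there can be $r^{n+1-o(1)}$ pieces. This is due to Balogh, Regev, Smyth, Steiger and Szegedy \cite{BRSSS} for $n=1$ and to Zanotti \cite{Zanotti} for all $n$.

Between these extremes lie the classes on which much of nonsmooth optimization is built: the convex, the weakly convex and, most generally, the Clarke regular selections. A convex selection of affine functions is a maximum and has at most $r$ pieces. In degree two or more, a regular selection of generic polynomials is only \emph{locally} a maximum, and the polynomials which enter the maximum change from place to place. Envelope bounds do not apply, and for $n\ge2$ we know of no earlier bound better than $O(r^{n+1})$. Our main result (Theorem \ref{th:pieces}) is that, for generic coefficients, every Clarke regular selection has
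\begin{equation}\label{eq:main}
O\big(r^{\,n+1-\frac{1}{n+1}+\varepsilon}\big)
\end{equation}
pieces. The exponent does not depend on $d$. We also show that (i) the logarithm of the number of Clarke regular selections obeys the bound \eqref{eq:main}, although there can be $\exp(r^{n+1-o(1)})$ selections in all; (ii) on an open set of quadratic families there are $\exp(cr^{n+1/3})$ convex selections, one of which has at least $cr^{n+1/3}$ pieces; (iii) generically, a Clarke regular selection has $O(r^n)$ critical points, which is optimal. Hence, in every dimension and every degree $d\ge 2$, the exponent for convex selections lies strictly between the exponent $n$ of maxima and the exponent $n+1$ of arbitrary selections.

The proof takes place in the space $\RR^{2n+1}$ of triples (point, value, gradient). We show that nearly every piece produces an intersection of the graph of $\partial^\circ f$ with one of $r$ algebraic sets, and we count these intersections by repeated use of Guth's polynomial partitioning \cite{Guth}. Lifting plane curves by their slopes is an idea of \cite{ESZ,SZ}, and counting vertical jumps across a partition is an idea of Aronov and Sharir \cite{AS}. For $n=1$, where \eqref{eq:main} reads $O(r^{3/2+\varepsilon})$, our argument is close to theirs. Our summation by parts along edges is a nonlinear form of Lov\'asz's lemma on halving lines and planes \cite{Lovasz,BFL}. The new step, which works in all dimensions, is Proposition \ref{prop:compare}. It measures the subdifferential inside a cell by counting fiberwise critical points of the partitioning polynomial, and controls this count under refinement. As a by-product, the order statistics of bivariate polynomials have $O(r^{8/3+\varepsilon})$ vertices.

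Section \ref{sec:pre} collects notation and known results. Section \ref{sec:reg} describes the local structure of regular selections. The upper bounds are proved in Section \ref{sec:upper}. Lower bounds and order statistics are discussed in Section \ref{sec:lower}, and Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

Throughout, $n,d\ge1$ and $f_1,\ldots,f_r\in\RR[x]=\RR[x_1,\ldots,x_n]$ have degree at most $d$. We put $[r]=\{1,\ldots,r\}$. The cardinality, closure, interior and convex hull of a set $S$ are $\#S$, $\bar S$, $\inte S$ and $\co S$. The real zero set of a polynomial $Q$ is $Z(Q)$, and $\RR_+=[0,\infty)$. Constants in $O(\cdot)$ depend only on $n$, $d$ and, where it occurs, $\varepsilon$.

\subsection{Semi-algebraic geometry}
A \emph{sign cell} of a family of polynomials on a set $Z$ is a maximal connected subset of $Z$ on which each of them has constant sign ($+$, $-$ or $0$).

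\begin{theorem}[Barone and Basu \cite{BB}]\label{th:BB}
Let $Z\subseteq\RR^m$ be a real algebraic set of dimension at most $k\le m$, defined by polynomials of degree at most $D_0\ge1$. Any $s\ge1$ polynomials of degree at most $D\ge D_0$ have at most $C(m)D_0^{m-k}(sD)^k$ sign cells on $Z$.
\end{theorem}

Together with effective quantifier elimination \cite[Chapter 14]{BPR}, this gives the following.

\begin{theorem}\label{th:QE}
For each $b$ there is $\kappa$ with the following property. A set defined by a first order formula over $\RR$ with at most $b$ variables, free or quantified, and at most $b$ polynomials of degree at most $D\ge1$ has at most $(2D)^\kappa$ connected components.
\end{theorem}

We also use Sard's theorem and B\'ezout's inequality. By the latter, a polynomial of degree at most $D$ on $\RR^n$ has at most $D^n$ nondegenerate critical points.

\subsection{Partitioning and shattering}

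\begin{theorem}[Guth {\cite[Theorem 0.3]{Guth}}]\label{th:Guth}
Consider $s$ varieties of dimension $k$ in $\RR^m$, each defined by at most $b$ equations of degree at most $b$. For every $E\ge1$ there is a nonzero polynomial $Q$ of degree at most $E$ such that each connected component of $\RR^m\setminus Z(Q)$ meets at most $C(b,m)\,sE^{k-m}$ of them.
\end{theorem}

A family of sets \emph{shatters} a set $Y$ if every subset of $Y$ is the intersection of $Y$ with a member of the family.

\begin{lemma}[Sauer \cite{Sauer}, Shelah \cite{Shelah}]\label{lem:SS}
A family of subsets of an $m$-element set which shatters no set of more than $s$ elements has at most $(m+1)^s$ members.
\end{lemma}

\subsection{Clarke regularity}
Let $f$ be locally Lipschitz, with Clarke directional derivative $f^\circ(x;\cdot)$ and Clarke subdifferential $\partial^\circ f(x)$. We call $f$ \emph{(Clarke) regular} if, for all $x$ and $w$, the one-sided derivative $f'(x;w)$ exists and equals $f^\circ(x;w)$. In that case $f'(x;\cdot)$ is convex. Convex functions are regular, and so are weakly convex ones, that is, those for which $f+M\|x\|^2$ is convex for some $M$. A function which is locally the maximum of finitely many smooth functions is regular, and $\partial^\circ f(x)$ is then the convex hull of the gradients of those which attain the maximum at $x$. See \cite[Chapter 2]{Clarke}. A point $x$ is \emph{critical} if $0\in\partial^\circ f(x)$.

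\section{Regular continuous selections of polynomial functions}\label{sec:reg}

We write points of $\RR^{n+1}$ as $p=(x,z)$ and put $I(p)=\{i: f_i(x)=z\}$. A function of $x$ is also regarded as a function of $p$.

\begin{definition}
The polynomials $f_1,\ldots,f_r$ are \emph{in general position} if, for each $p$, the vectors $\nabla f_i(p)$, $i\in I(p)$, are affinely independent. A \emph{vertex} is then a point $p$ with $\#I(p)=n+1$. To a vertex we attach the $n$-simplex
\[
\Delta(p)=\co\{\nabla f_i(p): i\in I(p)\}.
\]
\end{definition}

\begin{proposition}[compare {\cite[Propositions 4.1 and 4.2]{GJK}}]\label{prop:generic}
General position holds on an open and dense semi-algebraic subset of the space of coefficients.
\end{proposition}
\begin{proof}
It says that $0$ is a regular value of $(f_j-f_i)_{j\in\rho\setminus\{i\}}$ whenever $i\in\rho\subseteq[r]$. If the other coefficients are fixed, this holds for almost all constant terms by Sard's theorem. So the exceptional set is semi-algebraic of measure zero, and its closure is nowhere dense.
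\end{proof}

\emph{In the rest of this section and in Section \ref{sec:upper}, the polynomials are in general position.} In particular they are distinct. For nonempty $\rho\subseteq[r]$, the set $\Gamma_\rho=\{p:\rho\subseteq I(p)\}$ and its projection $M_\rho\subseteq\RR^n$ are either empty or smooth of dimension $n+1-\#\rho$. The set of vertices is finite.

\begin{definition}
Let $\mc(f_1,\ldots,f_r)$ be the set of continuous selections and $\mr(f_1,\ldots,f_r)$ the subset of regular ones. A \emph{piece with label $i$} of a selection $f$ is a connected component of $\inte\{f=f_i\}$. The set of \emph{essentially active} indices \cite{Scholtes} is
\[
J(f,x)=\big\{i: x\in\overline{\inte\{f=f_i\}}\big\}.
\]
\end{definition}

Let $\mathcal F$ be the set of pairs $(i,U)$ in which $U$ is a connected component of $\{x: f_j(x)\ne f_i(x)\text{ for all }j\ne i\}$. By Theorem \ref{th:BB}, $\#\mathcal F=O(r^{n+1})$. For a selection $f$, put
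\[
\Phi(f)=\{(i,U)\in\mathcal F: f\ge f_i\text{ on }U\}.
\]
The next statement is a quantitative form of \cite[Theorem 3.1]{GJK}; see also \cite{Zanotti}.

\begin{proposition}\label{prop:trivial}
For $f\in\mc(f_1,\ldots,f_r)$ and $(i,U)\in\mathcal F$, the sign of $f-f_i$ is constant on $U$, and the map $\Phi$ is injective. Hence every selection has $O(r^{n+1})$ pieces and $\log\#\mc(f_1,\ldots,f_r)=O(r^{n+1})$.
\end{proposition}
\begin{proof}
The set $U\cap\{f=f_i\}$ is closed in $U$. It is also open, since no other polynomial equals $f$ at its points. This gives the first claim, and shows that each piece with label $i$ contains some $U$ with $(i,U)\in\mathcal F$. At a point $x$ where the $r$ values $f_i(x)$ are distinct, $f(x)$ is the largest $f_i(x)$ with $x\in U$ and $(i,U)\in\Phi(f)$. Such points are dense, so $\Phi(f)$ determines $f$.
\end{proof}

\begin{proposition}\label{prop:local}
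Let $f\in\mr(f_1,\ldots,f_r)$, $x^0\in\RR^n$ and $J=J(f,x^0)$. There is an open neighborhood $U$ of $x^0$ such that:
\begin{enumerate}[\upshape (i)]
\item $f=\max_{j\in J}f_j$ on $U$;
\item $J(f,x)=\{j\in J: f_j(x)=f(x)\}$ for $x\in U$;
\item for each $a\in J$, exactly one piece $P$ with label $a$ meets $U$, and $\bar P\cap U=\{x\in U: f_j(x)\le f_a(x)\text{ for all }j\in J\}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $I=I(x^0,f(x^0))$, fix $i\in I$ and put $y_j=f_j-f_i$ for $j\in I$. The $y_j$ with $j\ne i$ extend to a smooth coordinate system $y$ centered at $x^0$. Take for $U$ a coordinate ball so small that only indices of $I$ are active on it. The hyperplanes $y_j=y_k$ cut $U$ into convex conical regions, on each of which $f$ equals a single $f_j$ by connectedness. Thus $f=f_i+h\circ y$ on $U$, where $h$ is continuous, piecewise linear and positively homogeneous, and
\[
f'(x^0;w)=\langle\nabla f_i(x^0),w\rangle+h(Dy(x^0)w).
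\]
By regularity $h$ is convex. It is therefore the maximum of the linear functions which it takes on the open regions, and these are the $y_j$ with $j\in J$. This proves (i). For $a\in J$ we now have
\[
U\cap\inte\{f=f_a\}=\{x\in U: y_a>y_j\text{ for all }j\in J\setminus\{a\}\}.
\]
In the coordinates $y$ this set is nonempty and convex, and its closure in $U$ is given by the weak inequalities. This proves (ii) and (iii).
\end{proof}

From now on $\tau=\{i_1<\cdots<i_n\}$ denotes an $n$-element subset of $[r]$, so that $\Gamma_\tau$ is a curve. For $p\in\Gamma_\tau$ define $t_\tau(p)\in\RR^n$ by
\[
\langle t_\tau(p),w\rangle=\det\big(\nabla f_{i_2}(p)-\nabla f_{i_1}(p),\ldots,\nabla f_{i_n}(p)-\nabla f_{i_1}(p),\,w\big),
\]
which means $t_\tau=1$ if $n=1$. This nonzero vector is tangent to $M_\tau$, and we use it to orient $\Gamma_\tau$. It is also normal to the $(n-1)$-simplex
\[
F_\tau(p)=\co\{\nabla f_i(p): i\in\tau\}.
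\]
If $p$ is a vertex with $I(p)=\tau\cup\{j\}$, then $F_\tau(p)$ is a facet of $\Delta(p)$, and we set
\[
\sigma(p,\tau)=\sgn\langle t_\tau(p),\nabla f_j(p)-\nabla f_{i_1}(p)\rangle\in\{-1,1\}.
\]
This is the sign of the derivative of $f_j-z$ along $\Gamma_\tau$ at $p$.

\begin{definition}
A set $A$ of vertices is \emph{alternating} if
\[
\Big|\sum_{p\in A\cap\gamma}\sigma(p,\tau)\Big|\le1
\]
for every $\tau$ and every connected set $\gamma\subseteq\Gamma_\tau$.
\end{definition}

\begin{proposition}\label{prop:alt}
The following sets are alternating:
\begin{enumerate}[\upshape (i)]
\item $A(f)=\{(x,f(x)):\#J(f,x)=n+1\}$, for $f\in\mr(f_1,\ldots,f_r)$;
\item the set $A_k$ of vertices $(x,z)$ with $\#\{i: f_i(x)<z\}=k$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $A$ be either set and define $\chi\colon\Gamma_\tau\setminus A\to\{0,1\}$ as follows. In case (i), $\chi(p)=1$ exactly when $\tau\subseteq J(f,x)$. In case (ii), $\chi(p)=1$ exactly when $\#\{i:f_i(x)<z\}>k$. Then $\chi$ is locally constant, and near a point $p\in A$ with $I(p)=\tau\cup\{j\}$ it equals $1$ precisely where $f_j<z$. In case (i) this follows from Proposition \ref{prop:local}, and in case (ii) from the fact that at most one further graph passes through each point of $\Gamma_\tau$. So $\chi$ jumps by $-\sigma(p,\tau)$ at each $p\in A\cap\Gamma_\tau$, and consecutive jumps have opposite signs.
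\end{proof}

Note that $\Delta(p)=\partial^\circ f(x)$ for $p=(x,z)\in A(f)$.

\section{Complexity of regular continuous selections}\label{sec:upper}

Fix an alternating set $A$ and a nonzero vector $e\in\RR^n$ such that $\langle t_\tau(p),e\rangle\ne0$ for all $\tau$ and all $p\in A\cap\Gamma_\tau$. For $p\in\Gamma_\tau$, put
\begin{align*}
S_\tau(p)&=F_\tau(p)+\RR_+e,\\
B_\tau(p)&=F_\tau(p)\cup\bigcup_{i\in\tau}\big(\co\{\nabla f_j(p): j\in\tau\setminus\{i\}\}+\RR_+e\big).
\end{align*}
If $\langle t_\tau(p),e\rangle\ne0$, then $S_\tau(p)$ is a half-infinite prism with boundary $B_\tau(p)$. For $p\in A$, let $B(p)$ be the union of the $B_\tau(p)$ with $\tau\subset I(p)$. It has measure zero and contains the boundary of $\Delta(p)$.

\begin{lemma}\label{lem:sum}
For each $\tau$, let $A\cap\Gamma_\tau\subseteq\Omega_\tau\subseteq\Gamma_\tau$. For each $p\in\bigcup_\tau\Omega_\tau$, let $\lambda_p$ be a finitely supported signed measure on $\RR^n$, whose support misses $B(p)$ if $p\in A$. Suppose that $\Omega_\tau$ is a disjoint union of $m_\tau$ connected sets on each of which
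\[
w_\tau(p)=\sgn\langle t_\tau(p),e\rangle\cdot\lambda_p(S_\tau(p))
\]
is constant. Then
\[
\Big|\sum_{p\in A}\lambda_p(\Delta(p))\Big|\le\sum_\tau m_\tau\max_{\Omega_\tau}|w_\tau|.
\]
\end{lemma}
\begin{proof}
Let $p\in A$ and $\xi\notin B(p)$. The ray $\xi-\RR_+e$ does not start on the boundary of $\Delta(p)$, and it meets this boundary only transversally, at relative interior points of facets. It meets $F_\tau(p)$ exactly when $\xi\in S_\tau(p)$. It then leaves $\Delta(p)$ through this facet if $\xi$ and the opposite vertex lie on the same side of it, that is, if $\sigma(p,\tau)\sgn\langle t_\tau(p),e\rangle=1$. Otherwise it enters there. Counting exits minus entries, we get
\[
\mathbf 1_{\Delta(p)}(\xi)=\sum_{\tau\subset I(p)}\sigma(p,\tau)\sgn\langle t_\tau(p),e\rangle\,\mathbf 1_{S_\tau(p)}(\xi).
\]
Integrating against $\lambda_p$ and summing over $A$ gives
\[
\sum_{p\in A}\lambda_p(\Delta(p))=\sum_\tau\sum_{p\in A\cap\Gamma_\tau}\sigma(p,\tau)\,w_\tau(p).
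\]
As $A$ is alternating, each of the $m_\tau$ connected sets contributes at most $\max|w_\tau|$ in absolute value to the inner sum.
\end{proof}

\begin{lemma}\label{lem:Lovasz}
Every $o\in\RR^n$ lies in $\inte\Delta(p)$ for only $O(r^n)$ points $p\in A$.
\end{lemma}
\begin{proof}
After moving $o$ slightly, we may assume that $o\notin B(p)$ for all $p\in A$. Apply Lemma \ref{lem:sum} with $\Omega_\tau=\Gamma_\tau$ and with $\lambda_p$ the unit mass at $o$. The function $w_\tau$ takes values in $\{-1,0,1\}$, and its level sets have $O(1)$ connected components by Theorem \ref{th:QE}.
\end{proof}

We now localize this count. Points of $\RR^{2n+1}$ are written $y=(p,\xi)$ with $p\in\RR^{n+1}$ and $\xi\in\RR^n$. Let
\[
\Sigma_\tau=\{(p,\xi): p\in\Gamma_\tau,\ \xi\in B_\tau(p)\}.
\]
For a set $C\subseteq\RR^{2n+1}$ and a polynomial $H(p,\xi)$, define
\begin{align*}
T(C)&=\#\{\tau:\Sigma_\tau\cap C\ne\emptyset\},\\
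\mu(C,H)&=\#\{(p,\xi)\in C: p\in A,\ \xi\in\Delta(p),\ \nabla_\xi H(p,\xi)=0\}.
\end{align*}
We say that $H$ is \emph{adapted to} a polynomial $G$ if, for each $p\in A$, every critical point $\xi$ of $H(p,\cdot)$ is nondegenerate, lies outside $B(p)$ and satisfies $G(p,\xi)\ne0$.

\begin{proposition}\label{prop:compare}
There is $\kappa=\kappa(n)$ with the following property. Let $G$ and $H$ be polynomials of degree at most $D$, both adapted to $G$. Suppose that $\{G\ge0\}$ is compact, and let $C$ be a connected component of $\{G>0\}$. Then
\[
\mu(C,H)\le(\deg H)^n\,\mu(C,G)+O(D^\kappa)\,T(C).
\]
\end{proposition}
\begin{proof}
Let $W_G(p)$ and $W_H(p)$ be the sets of critical points of $G(p,\cdot)$ and of $H(p,\cdot)$ which lie in $\{G(p,\cdot)\ge0\}$. Let $\Omega_\tau$ consist of those $p\in\Gamma_\tau$ for which $\langle t_\tau(p),e\rangle\ne0$ and all these critical points are nondegenerate and lie in $\{G(p,\cdot)>0\}\setminus B_\tau(p)$. By assumption $A\cap\Gamma_\tau\subseteq\Omega_\tau$. The numbers of variables and polynomials needed to define $\Omega_\tau$ depend only on $n$, and the degrees are $O(D)$. By Theorem \ref{th:QE}, $\Omega_\tau$ has $O(D^\kappa)$ connected components.

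Let $p\in\Omega_\tau$. The fiber $C_p=\{\xi:(p,\xi)\in C\}$ is a union of connected components $K$ of $\{G(p,\cdot)>0\}$. Each $K$ is bounded and $G(p,\cdot)$ vanishes on its boundary, so $K$ contains a point of $W_G(p)$. Writing $\delta_\xi$ for the unit mass at $\xi$, define
\[
\lambda_p=\sum_{K\subseteq C_p}\Bigg(\sum_{\xi\in W_H(p)\cap K}\delta_\xi-\frac{\#(W_H(p)\cap K)}{\#(W_G(p)\cap K)}\sum_{\xi\in W_G(p)\cap K}\delta_\xi\Bigg).
\]
This measure does not depend on $\tau$, and $\lambda_p(K)=0$ for each $K$. By B\'ezout's inequality, $\#W_H(p)\le(\deg H)^n$. Hence $|w_\tau|\le D^n$ and
\begin{equation}\label{eq:lower}
\sum_{p\in A}\lambda_p(\Delta(p))\ge\mu(C,H)-(\deg H)^n\mu(C,G).
\end{equation}

We claim that $w_\tau$ is locally constant on $\Omega_\tau$. Let $p$ move slightly along $\Gamma_\tau$. By the implicit function theorem and the compactness of $\{G\ge0\}$, the points of $W_G(p)$ and $W_H(p)$ move continuously and no new ones appear. None of them enters or leaves $C_p$ or $S_\tau(p)$, and the sign of $\langle t_\tau(p),e\rangle$ is unchanged. Two of these points in the same component $K$ are joined by a compact path on which $G>0$, so they remain in a common component. Since $0$ is a regular value of $G(p,\cdot)$, the components have disjoint compact closures whose union is $\{G(p,\cdot)\ge0\}$. For nearby $p$ this set stays inside disjoint neighborhoods of those closures, so points in different components remain in different components. Thus the weights in $\lambda_p$ are unchanged, and the claim follows.

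Finally, suppose that $\Sigma_\tau\cap C=\emptyset$. Then each $K\subseteq C_p$ misses the boundary of $S_\tau(p)$, so it lies inside or outside $S_\tau(p)$, and $w_\tau=0$ on $\Omega_\tau$. By Lemma \ref{lem:sum}, the left side of \eqref{eq:lower} is $O(D^{\kappa+n})T(C)$. It remains to replace $\kappa$ by $\kappa+n$.
\end{proof}

The following incidence theorem is the core of the paper.

\begin{theorem}\label{th:inc}
Let $A$ be an alternating set, let $V_1,\ldots,V_r\colon\RR^n\to\RR^n$ be polynomial maps of degree at most $d$, and let $\varepsilon>0$. Then the set
\[
\mathcal P=\{(p,a): p\in A,\ a\in I(p),\ V_a(p)\in\inte\Delta(p)\}
\]
has $O\big(r^{\,n+1-\frac1{n+1}+\varepsilon}\big)$ elements.
\end{theorem}
\begin{proof}
\emph{Step 1: a perturbation.} Let $\KK$ be the countable field generated by the coefficients of the $f_i$ and the $V_a$. Replace each $V_a$ by $V_a+\alpha_a$, where $\alpha_a\in\RR^n$ is so small that no pair leaves $\mathcal P$. For almost all choices, the $nr$ coordinates of the $\alpha_a$ are algebraically independent over $\KK$, and the new maps satisfy $V_a(p)\notin B(p)$ for all $p\in A$ and $a\in[r]$. Fix such a choice and put
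\[
\Lambda_a=\{(x,f_a(x),V_a(x)):x\in\RR^n\},\qquad H_a(p,\xi)=\|\xi-V_a(p)\|^2.
\]
The \emph{lift} of a pair $(p,a)\in\mathcal P$ is the point $(p,V_a(p))\in\Lambda_a$.

We claim that every nonzero polynomial $Q$ of degree at most $E\ge1$ satisfies
\begin{equation}\label{eq:few}
\#\{a:\Lambda_a\subseteq Z(Q)\}=O(E^{2n+1}).
\end{equation}
Indeed, $z-f_a(x)$ divides $Q$ for at most $E$ indices $a$. For the other indices, $Q(x,f_a(x),\xi)$ is a nonzero polynomial. The inclusion $\Lambda_a\subseteq Z(Q)$ then gives a nontrivial algebraic relation among the coordinates of $\alpha_a$ over the field $\KK'$ generated by $\KK$ and the coefficients of $Q$. Suppose this happens for $s$ indices. Adjoining their vectors $\alpha_a$ to $\KK'$, we obtain a field whose transcendence degree over $\KK$ is at least $sn$ and at most $\binom{E+2n+1}{2n+1}+s(n-1)$. This proves \eqref{eq:few}.

\emph{Step 2: a tree of cells.} With $\kappa$ as in Proposition \ref{prop:compare}, choose an integer $L$ such that $(2n+1+\kappa)/((n+1)L)\le\varepsilon$, and let
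\[
E=\big\lceil r^{1/((n+1)L)}\big\rceil.
\]
Constants may depend on $L$. Call a polynomial $G$ \emph{good} if $\{G\ge0\}$ is compact and $G,H_1,\ldots,H_r$ are all adapted to $G$. We build a tree of depth at most $L$. Each node consists of a good polynomial $G$, a connected component $C$ of $\{G>0\}$, and a subset of $\mathcal P$ whose lifts lie in $C$. We denote the node by $C$, write $\mu(C)=\mu(C,G)$, and let $\mathcal I(C)$ be the set of indices $a$ which occur in its pairs.

The root holds all of $\mathcal P$ and has the polynomial $G=R-\|p\|^2-\|\xi-o\|^2$. Here $o$ lies in no $B(p)$, and $R$ is so large that $G>0$ at all the points $(p,o)$ and $(p,V_a(p))$ with $p\in A$, $a\in[r]$. This polynomial is good. At the root, $T(C)\le r^n$ and $\#\mathcal I(C)\le r$, and $\mu(C)=O(r^n)$ by Lemma \ref{lem:Lovasz}.

Let $C$ be a node of depth less than $L$, with polynomial $G$. Apply Theorem \ref{th:Guth} to the $n$-dimensional varieties $\Lambda_a\subset\RR^{2n+1}$, $a\in\mathcal I(C)$, to get a polynomial $Q$ of degree at most $E$. The pairs of $C$ whose lifts lie in $Z(Q)$ \emph{stop} at $C$. For the remaining pairs, put
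\[
\widetilde G=(GQ)^2-\eta\,(1+\|y\|^2)^{1+\deg(GQ)},\qquad G'=\widetilde G+\langle\beta,\xi\rangle+\beta_0.
\]
We take $\eta>0$, and then $\beta,\beta_0$ with $\|\beta\|+|\beta_0|<\eta$, so small that $G'>0$ at their lifts. The set $\{G'\ge0\}$ is compact and misses $Z(GQ)$.

The critical points of $G'(p,\cdot)$ are the solutions of $\nabla_\xi\widetilde G(p,\xi)=-\beta$. For almost all $\beta$ and every $p\in A$, the vector $-\beta$ is a regular value of $\nabla_\xi\widetilde G(p,\cdot)$ and is not in the image of the null set $B(p)\cup Z(G(p,\cdot))$. Then $G'$ is adapted to $G$, and these critical points are finite in number. For all but finitely many $\beta_0$, the polynomial $G'$ vanishes neither at them nor at the points $(p,V_a(p))$ with $p\in A$. So we may assume that $G'$ is good and adapted to $G$.

The children of $C$ have the polynomial $G'$. They are the components of $\{G'>0\}$ which contain the lift of a remaining pair, and each such pair passes to the child containing its lift. Every child lies in $C$ and in one component of $\RR^{2n+1}\setminus Z(Q)$. At depth $L$ all pairs stop.

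\emph{Step 3: sums over the tree.} Since $\deg G'\le2(\deg G+E+1)$ and the depth is bounded, all the polynomials in the tree have degree $O(E)$. Let $T_k$, $N_k$ and $\mu_k$ be the sums of $T(C)$, $\#\mathcal I(C)$ and $\mu(C)$ over the nodes of depth $k$.

The set $\Sigma_\tau$ is covered by at most $n+1$ images of the $n$-dimensional algebraic set $\Gamma_\tau\times\RR^{n-1}$ under polynomial maps of degree $O(1)$, and $\Lambda_a$ is such an image of $\RR^n$. Applying Theorem \ref{th:BB} to the pullbacks of $G'$, we see that each $\Sigma_\tau$ and each $\Lambda_a$ meets $O(E^n)$ children of a given node. Hence $T_{k+1}=O(E^n)T_k$ and $N_{k+1}=O(E^n)N_k$. The children $C'$ of $C$ are disjoint subsets of $C$, so Proposition \ref{prop:compare} gives
\[
\sum_{C'}\mu(C')\le\mu(C,G')\le O(E^n)\mu(C)+O(E^\kappa)T(C).
\]
By induction, for $0\le k\le L$,
\begin{equation}\label{eq:sums}
T_k=O(E^{nk}r^n),\qquad N_k=O(E^{nk}r),\qquad\mu_k=O(E^{nk+\kappa}r^n).
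\end{equation}

\emph{Step 4: counting the pairs which stop.} For each $a$, the number of pairs $(p,a)$ at a node $C$ is at most $\mu(C,H_a)$. By Proposition \ref{prop:compare},
\begin{equation}\label{eq:one}
\mu(C,H_a)=O\big(\mu(C)+E^\kappa T(C)\big).
\end{equation}
By the choice of $Q$, a child $C'$ of $C$ has $\#\mathcal I(C')=O(E^{-n-1})\#\mathcal I(C)$. A node of depth $L$ therefore has $O(rE^{-(n+1)L})=O(1)$ indices, and we apply \eqref{eq:one} to each of them.

At a node of smaller depth, we apply \eqref{eq:one} to the indices with $\Lambda_a\subseteq Z(Q)$, whose number is bounded by \eqref{eq:few}. For any other $a\in\mathcal I(C)$, the polynomial $Q(x,f_a(x),V_a(x))$ is nonzero of degree $O(E)$. Let $Z_a\subset\RR^n$ be its zero set. If a pair $((x,z),a)$ stops at $C$, then $x\in Z_a$. As $(x,z)$ is a vertex, $\{x\}$ is a sign cell of the polynomials $f_j-f_a$, $j\in[r]$, on $Z_a$. By Theorem \ref{th:BB} there are $O(E^nr^{n-1})$ such pairs. In all cases, the number of pairs which stop at $C$ is
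\[
O\big(E^{2n+1}(\mu(C)+E^\kappa T(C))+E^nr^{n-1}\#\mathcal I(C)\big).
\]
Every pair stops somewhere. Summing over the tree and using \eqref{eq:sums}, we obtain
\[
\#\mathcal P=O\big(E^{nL+2n+1+\kappa}\,r^n\big)=O\big(r^{\,n+\frac n{n+1}+\varepsilon}\big).\qedhere
\]
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:pieces}
Let $f_1,\ldots,f_r\in\RR[x_1,\ldots,x_n]$ have degree at most $d$ and be in general position, and let $\varepsilon>0$. Then every Clarke regular continuous selection of them, and in particular every convex or weakly convex one, has
\[
O\big(r^{\,n+1-\frac1{n+1}+\varepsilon}\big)
\]
pieces.
\end{theorem}
\begin{proof}
Let $f\in\mr(f_1,\ldots,f_r)$. Choose $c\in\RR^n$ such that $\|x-c\|^2$ has only nondegenerate critical points on each $M_\rho$ with $1\le\#\rho\le n$. Almost every $c$ has this property \cite[Theorem 6.6]{Milnor}. These critical points are isolated, so by Theorem \ref{th:QE} there are $O(1)$ of them on each $M_\rho$. Together they form a set $X$ with $\#X=O(r^n)$.

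Let $P$ be a piece with label $a$, and let $x_P$ be a point of $\bar P$ nearest to $c$. By Proposition \ref{prop:local}(iii), $\bar P$ is defined near $x_P$ by the constraints $f_j-f_a\le0$, $j\in J(f,x_P)\setminus\{a\}$. Their gradients are linearly independent, so
\begin{equation}\label{eq:KKT}
c-x_P=\sum_{j\in J(f,x_P)\setminus\{a\}}\nu_j\big(\nabla f_j(x_P)-\nabla f_a(x_P)\big),\qquad\nu_j\ge0.
\end{equation}
By the same proposition, the pair $(x_P,a)$ determines $P$. Let $\rho=\{a\}\cup\{j:\nu_j>0\}$. If $\#\rho\le n$, then $c-x_P$ is normal to $M_\rho$ and $x_P\in X$. This happens for at most $(n+1)\#X=O(r^n)$ pieces.

For each of the other pieces, $p=(x_P,f(x_P))$ belongs to $A(f)$ and all $n$ multipliers in \eqref{eq:KKT} are positive. Put
\[
V_a(x)=\nabla f_a(x)+\theta(c-x),\qquad a\in[r].
\]
The barycentric coordinates of $V_a(x_P)$ in $\Delta(p)$ are $1-\theta\sum_j\nu_j$ and the numbers $\theta\nu_j$. There are finitely many pieces, so for small $\theta>0$ all these coordinates are positive. Thus $P\mapsto(p,a)$ is an injection into the set $\mathcal P$ of Theorem \ref{th:inc} for the set $A(f)$, which is alternating by Proposition \ref{prop:alt}.
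\end{proof}

The bound on pieces also limits the number of regular selections.

\begin{theorem}\label{th:count}
Under the assumptions of Theorem \ref{th:pieces},
\[
\log\#\mr(f_1,\ldots,f_r)=O\big(r^{\,n+1-\frac1{n+1}+\varepsilon}\big).
\]
\end{theorem}
\begin{proof}
Suppose that the sets $\Phi(f)$, $f\in\mr(f_1,\ldots,f_r)$, shatter an $s$-element set $\{(i_1,U_1),\ldots,(i_s,U_s)\}\subseteq\mathcal F$. For each $k$, choose a regular selection $g_k$ such that $\Phi(g_k)$ contains the $k$th of these pairs and none of the others. Choose $x^k\in U_k$ at which all $r$ polynomials take different values. By Proposition \ref{prop:trivial},
\begin{equation}\label{eq:private}
g_k(x^k)\ge f_{i_k}(x^k)>g_l(x^k)\qquad\text{for }l\ne k.
\end{equation}
The selection $g=\max_kg_k$ is locally a maximum of polynomials, so it is regular. Let $P_k$ be the piece of $g$ which contains $x^k$, and let $a$ be its label.

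The set $\{x\in P_k: a\in J(g_k,x)\}$ contains $x^k$ and is closed in $P_k$. It is also open, because near each of its points Proposition \ref{prop:local}(i) gives $g_k\ge f_a=g\ge g_k$. Hence $g_k=g$ on $P_k$. If $P_l=P_k$ with $l\neq k$, then $g_l(x^k)=g_k(x^k)$, contrary to \eqref{eq:private}. So $g$ has at least $s$ pieces.

Now apply Theorem \ref{th:pieces} with $\varepsilon/2$ and Lemma \ref{lem:SS}, recalling that $\Phi$ is injective and $\#\mathcal F=O(r^{n+1})$.
\end{proof}

\begin{corollary}\label{cor:crit}
For all coefficients in an open and dense semi-algebraic set, every $f\in\mr(f_1,\ldots,f_r)$ has $O(r^n)$ critical points.
\end{corollary}
\begin{proof}
By Proposition \ref{prop:generic} and \cite[Theorem 4.1]{GJK}, there is such a set on which general position holds and only finitely many $p$ satisfy $0\in\co\{\nabla f_i(p):i\in I(p)\}$. By Theorem \ref{th:QE}, each $\Gamma_\rho$ with $\#\rho\le n$ then contains $O(1)$ points with $0\in\co\{\nabla f_i(p):i\in\rho\}$. Every other critical point of $f$ gives a point $p\in A(f)$ with $0\in\inte\Delta(p)$, and Lemma \ref{lem:Lovasz} applies.
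\end{proof}

\section{Discussions on lower bounds and order statistics}\label{sec:lower}

We first show that the exponents in Theorems \ref{th:pieces} and \ref{th:count} cannot be lowered to $n$. We use Elekes' configuration with many point--line incidences \cite{Elekes} and the known device of opening a multiple point into a small convex face (compare \cite{EW}). Steep concave quadratics then separate these faces from one another.

\begin{theorem}\label{th:lower}
For each $n\ge1$ there is $c>0$ such that the following holds for all large $r$. In the space of $r$-tuples of quadratic polynomials on $\RR^n$ there is a nonempty open set, each member of which has at least $2^{cr^{n+1/3}}$ convex continuous selections, one of them with at least $cr^{n+1/3}$ pieces.
\end{theorem}
\begin{proof}
Let $m$ be the largest integer for which $q=m^3$ satisfies $2q+n(q+1)\le r$. Each of the $q$ points of $[m]\times[m^2]$ lies on $m$ of the lines $z=su+t$ with $s\in[m]$, $t\in\mathbb Z$ and $|t|<m^2$. There are fewer than $2q$ such lines. After the shear $(u,z)\mapsto(u+z/(2m^2),z)$, the points are $(u_k,z_k)$ with $u_1<\cdots<u_q$, and no line is vertical. Choose numbers $b_0<u_1<b_1<\cdots<u_q<b_q$.

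Let $\delta>0$ be small. Lower each sheared line by $\delta s^2$, where $s$ now denotes its new slope, and regard it as an affine function $\ell$ of $x_1$. Let $\mathcal L_k$ be the set of the $m$ functions which come from lines through $(u_k,z_k)$. At $x_1=u_k+2\delta s$, the member of $\mathcal L_k$ with slope $s'$ has the value
\[
z_k+\delta s^2-\delta(s-s')^2.
\]
So the member with slope $s$ is strictly the largest there. For $\mathbf k\in[q]^n$, let $R_{\mathbf k}=\prod_{j=1}^n[b_{k_j-1},b_{k_j}]$. To each $\ell\in\mathcal L_{k_1}$, with slope $s$, attach the test point
\[
(u_{k_1}+2\delta s,\,u_{k_2},\ldots,u_{k_n})\in\inte R_{\mathbf k}.
\]
Next, introduce the \emph{walls}
\[
h_{j,k}(x)=M_0-M_1(x_j-b_k)^2,\qquad j\in[n],\ 0\le k\le q,
\]
and let $h$ be their maximum. Choose $M_0$ so large that $h$ exceeds every $\ell$ on the boundary of every box. Then choose $M_1$ so large that $h$ is less than every $\ell$ at every test point. Add unused polynomials to bring the total number to $r$.

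For any subsets $\mathcal S_{\mathbf k}\subseteq\mathcal L_{k_1}$, let $f$ be the maximum of $h$ and the members of $\mathcal S_{\mathbf k}$ on $R_{\mathbf k}$, and let $f=h$ outside the boxes. Near the boundary of each box we have $f=h$. Hence $f$ is a continuous selection which is locally a maximum. At the test point attached to $(\mathbf k,\ell)$, we have $f=\ell$ if and only if $\ell\in\mathcal S_{\mathbf k}$. So we get $2^{mq^n}$ distinct selections. If $\mathcal S_{\mathbf k}=\mathcal L_{k_1}$ for all $\mathbf k$, then the $mq^n=q^{n+1/3}$ test points lie in distinct pieces, since no piece labeled by a function $\ell$ meets the boundary of a box.

Finally, add a large multiple of $\|x\|^2$ to all the polynomials and all these selections, so that every Hessian becomes positive definite. The selections are now locally convex, hence convex. We have used only finitely many strict inequalities on compact sets, so the construction survives every small change of the coefficients.
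\end{proof}

\begin{remark}
Before the multiple of $\|x\|^2$ is added, each of these regular selections has a local minimizer inside each of the $q^n$ boxes. This also survives small changes of the coefficients. Thus Corollary \ref{cor:crit} is optimal for $d\ge2$.
\end{remark}

Without regularity there is no power saving in Theorem \ref{th:pieces} or Theorem \ref{th:count}. The statement on pieces below is that of \cite{BRSSS,Zanotti}, put in general position.

\begin{proposition}\label{prop:all}
For fixed $n$, there are $r$ quadratic polynomials in general position which have $\exp(r^{n+1-o(1)})$ continuous selections, one of them with $r^{n+1-o(1)}$ pieces.
\end{proposition}
\begin{proof}
By \cite{BRSSS}, some $q$ affine functions of $x_1$ have a continuous selection $g$ with $t=q^{2-o(1)}$ breakpoints. Choose $b_0<\cdots<b_t$ which strictly interlace the breakpoints, and let $\ell_k$ be the function selected near $b_k$. On $[b_{k-1},b_k]$, the function $g$ is the maximum or the minimum of $\ell_{k-1}$ and $\ell_k$, and these two functions differ at both endpoints.

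Cut $[b_0,b_t]\times[0,q]^{n-1}$ into $q^{n-1}$ boxes along the integer values of $x_2,\ldots,x_n$. In each box take the $t-1$ test points with $x_1=b_k$, $0<k<t$, and with half-integer other coordinates. As in the proof of Theorem \ref{th:lower}, take $O(q)$ walls whose maximum $h$ exceeds the affine functions on the boundaries of the boxes and is less than them at the test points. Replace each affine function by two copies, and perturb all $O(q)$ polynomials slightly into general position.

In each box, and for each $k$, choose either copy of $\ell_k$. The same maxima and minima, taken on the slabs $b_{k-1}\le x_1\le b_k$, define a continuous function on the box. Its maximum with $h$, extended by $h$ outside the boxes, is a continuous selection. The test points lie in distinct pieces, and the values there reveal the chosen copies. So there are at least $2^{(t-1)q^{n-1}}$ selections, each with at least $(t-1)q^{n-1}$ pieces.
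\end{proof}

The $k$th smallest of the values $f_1(x),\ldots,f_r(x)$ is a continuous selection which is usually not regular. Its graph is the \emph{$k$-level} of the arrangement of the graphs. In two variables, Theorem \ref{th:inc} bounds it as well.

\begin{corollary}\label{cor:level}
Let $n=2$ and let $f_1,\ldots,f_r$ be in general position. Then every alternating set has $O(r^{8/3+\varepsilon})$ elements. In particular, every $k$-level contains $O(r^{8/3+\varepsilon})$ vertices.
\end{corollary}
\begin{proof}
Let $A$ be alternating, and choose $w\in\RR^2$ parallel to no side of any triangle $\Delta(p)$, $p\in A$. Each triangle has a corner through which the line with direction $w$ enters its interior. Hence, for small $\theta>0$, each $p\in A$ has an index $a\in I(p)$ such that one of the points $\nabla f_a(p)\pm\theta w$ lies in $\inte\Delta(p)$. Apply Theorem \ref{th:inc} once for each sign. The vertices on the $k$-level belong to $A_{k-1}\cup A_{k-2}\cup A_{k-3}$, and these three sets are alternating by Proposition \ref{prop:alt}.
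\end{proof}

For comparison, Chan \cite{Chan} obtained $O(r^{2.997})$ for pseudo-planes and pseudo-spherical patches, where three surfaces meet at most twice. The exponent $8/3$ was proved for planes by Dey and Edelsbrunner \cite{DE} and for pseudo-planes by Sharir and Ziv \cite{SZiv}. For planes, better bounds are known; see for example \cite{SST}.

\section{Conclusions}\label{sec:con}

We have made the finiteness theorem of \cite{GJK} quantitative for polynomials in general position. For $d\ge2$, the largest number of pieces of a selection and the logarithm of the largest number of selections are both $r^{n+1-o(1)}$. For convex selections, and for Clarke regular ones, both quantities lie between $cr^{n+1/3}$ and $O(r^{n+1-1/(n+1)+\varepsilon})$.

Two questions remain open. First, these bounds do not meet, and we do not know whether the saving in the exponent can be made independent of $n$. Second, our upper bounds use general position. They do not cover selections whose polynomials are tangent to one another, such as continuously differentiable splines.

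\end{document}
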